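# Lower Bounds for Minimax SQP Methods with Arbitrary Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the SQP-filter method of Zhao and Guo for minimax problems can be accelerated by changing its acceptance rule, its radii and its positive semidefinite matrices, even with full knowledge of the problem. Let $L$ bound the Hessians, let $D$ bound the initial gap, and let the epigraph variable start at the objective value. Suppose that $\varepsilon<1/2$ and $\kappa=LD/\varepsilon^2\ge64$. The least number of steps needed in the worst case to reach an $\varepsilon$-stationary point is governed by one matrix entry, the diagonal entry of the epigraph variable. If this entry is capped below $L/(2\varepsilon^2)$, the number is $\Theta(\kappa)$. If the cap exceeds $2L/\varepsilon^2$, or there is no cap, the number is $\sqrt{2\kappa}+O(\log\kappa)$; here the upper bound is an existence result. Both lower bounds hold in one variable, for quadratic functions whose maximum is convex. We also construct problems with $n$ variables, $3n$ quadratic functions and $O(n)$-bit coefficients on which every such method takes at least $2^{n/2}/10$ steps.

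**Keywords:** Minimax Problem, SQP, Filter Methods, Lower Bounds, Worst-Case Complexity

## 1. Introduction

We study the finite minimax problem

$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

with smooth functions $f_i$. Its epigraph form is

$$\min\ t\qquad \text{s.t. } f_i(x)\le t,\quad i=1,\dots,m.\tag{2}$$

Han [1] solved (1) by a variable metric SQP method with a line search. Fletcher, Leyffer and Toint [2] globalized SQP by a filter, and Ulbrich [3] put the Lagrangian into the filter. Zhao and Guo [4] applied these ideas to (2) and added a nonmonotone acceptance rule, so that more trial steps are accepted. We ask how much any acceptance rule, together with any choice of positive semidefinite matrices, can achieve.

Cartis, Gould and Toint [5] and Drusvyatskiy and Paquette [6] proved $O(\varepsilon^{-2})$ upper bounds for composite problems, which include (1). Lower bounds of this order are known for prescribed iterations: see [7] for steepest descent and Newton's method, and [8] for the difference-of-convex algorithm. These examples leave open whether other matrices would do better.

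Oracle lower bounds were proved by Carmon et al. [9] for smooth problems, and recently by Hamaguchi, Marumo and Takeda [10] for constrained problems with a quadratic objective. They hide information in a dimension that grows as $\varepsilon$ decreases, so they do not apply to a method that knows the whole problem. Closest in spirit is the result of Jarre [11] that continuous piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Such an argument gives nothing when $F$ is convex.

Our bounds come from the subproblem itself. We write

$$F_x(y)=\max_i\{f_i(x)+\nabla f_i(x)^T(y-x)\},\qquad s=(d,-\tau)\in R^{n+1},\qquad e=(0,\dots,0,1)^T .$$

Thus $d$ is the step in $x$, and $\tau$ is the decrease of $t$. The subproblem of [4] at $(x,t)$, with trust region $T$, is

$$\min_s\ -\tau+\tfrac12s^THs\qquad\text{s.t. } F_x(x+d)\le t-\tau,\quad s\in T.\tag{3}$$

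In [1] the quadratic term involves only $d$. In [4] the matrix $H$ has order $n+1$, and $t$ is carried from one iteration to the next. We call $e^THe$ the *corner entry* of $H$.

Let $\|\nabla^2f_i\|\le L$, $F(x_0)-\inf F\le D$, $t_0=F(x_0)$ and $\kappa=LD/\varepsilon^2\ge64$. For the methods of Section 2, which use (3) with positive semidefinite matrices and step lengths at most one, we prove the following.

1. If $\varepsilon<1/2$ and the corner entries are capped at $M<L/(2\varepsilon^2)$, the best choices need between $\frac23(\kappa-2)$ and $4\kappa$ steps in the worst case (Theorem 1). For small $\varepsilon$ this covers the assumption $\|H_k\|\le M_H$ of [4], with any fixed $M_H$.
2. If $2L/\varepsilon^2<M\le\infty$, they need $\sqrt{2\kappa}+O(\log\kappa)$ steps (Theorem 2). So the exponent of $\kappa$ halves while $M$ crosses a window of ratio four.
3. A lower bound of order $\sqrt\kappa$ holds with quadratic functions and $n,m=O(\log\kappa)$. It rises to order $\kappa$ if $t$ is reset to $F(x)$ after every step (Theorem 3).

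To our knowledge, these are the first sharp lower bounds for minimax SQP that hold simultaneously for all positive semidefinite matrices, radii and acceptance rules. In items 1 and 2 the hard problem has one variable and a convex objective.

Section 2 describes the class of methods, and Section 3 contains the assumptions and general lemmas. The hard problems are built in Section 4, and the theorems are proved in Section 5.

## 2. Algorithm

Unmarked norms are Euclidean, and $\partial F(y)=\operatorname{conv}\{\nabla f_i(y):f_i(y)=F(y)\}$. We use near-stationarity, as in [6].

**Definition 1:** A point $x$ is *$\varepsilon$-stationary* if some $y$ satisfies

$$\|y-x\|\le\varepsilon/L,\qquad \operatorname{dist}(0,\partial F(y))\le\varepsilon .$$

If $(x,t)$ is a KKT point of (2), then $x$ is $\varepsilon$-stationary for every $\varepsilon>0$.

The following scheme leaves every decision free.

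**Step 0:** Given $x_0$, put $t_0=F(x_0)$ and $k=0$.

**Step 1:** Choose a symmetric matrix $H_k\succeq0$ and a convex set $T_k\ni0$ for which (3) is solvable at $(x_k,t_k)$. Choose a solution $s_k=(d_k,-\tau_k)$.

**Step 2:** Choose $\alpha_k\in[0,1]$ and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3:** Either put $t_{k+1}=t_k-\alpha_k\tau_k$, or *reset* $t_{k+1}=F(x_{k+1})$. Increase $k$ by one and return to Step 1.

**Definition 2:** A *run* is any sequence produced in this way. It is *classical* if $t_k=F(x_k)$ for all $k$. For $0\le M\le\infty$, it is an *$M$-run* if all corner entries are at most $M$ and, for all $k$,

$$(d,-\tau)\in T_k,\quad 0\le r\le\|d\|_\infty\quad\Longrightarrow\quad -re\in T_k .\tag{4}$$

Condition (4) holds for the trust regions $\|s\|_p\le\Delta$ and $\|d\|_p\le\Delta$, for all $1\le p\le\infty$ and $0<\Delta\le\infty$.

**Definition 3:** The *length* of a run is the first index $k$ at which $x_k$ is $\varepsilon$-stationary, or $\infty$ if there is none. We let $N_M$ be the supremum, over all problems satisfying A1 and A2 below, of the least length of an $M$-run.

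**Remark.** Start the algorithm of [4] at $t_0=F(x_0)$ with a positive definite matrix. Its safeguarded BFGS update keeps the matrices positive definite, so it produces a run. An accepted step has $\alpha_k=1$, a rejected step has $\alpha_k=0$, and its restoration is a reset. This remains true with any other filter, merit function, multiplier estimate or radius update.

Iterations with $\alpha_k=0$ can be deleted from a run, after moving any reset to the preceding iteration. Hence our lower bounds count *accepted* steps.

## 3. Basic Assumptions and Lemmas

Fix $L,D,\varepsilon>0$ with $\kappa=LD/\varepsilon^2\ge64$. The numbers $n$ and $m$ are arbitrary.

**A1:** Each $f_i$ is of class $C^2$, and $\|\nabla^2f_i(x)\|\le L$ on $R^n$.

**A2:** $F(x_0)-\inf F\le D$.

By A1 and Taylor's formula,

$$|F_x(y)-F(y)|\le\tfrac L2\|y-x\|^2.\tag{5}$$

The first lemma shows that a small corner entry forces the subproblem to use up the slack of its active constraints.

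**Lemma 1:** Let $s=(d,-\tau)$ solve (3), where $H\succeq0$ and $e^THe\le M<\infty$. Let $r\ge0$ satisfy $-re\in T$. Suppose that $r\le t-f_i(x)$ for every $i$ whose linearized constraint is active at $s$. Then

$$\tau\ge r-\tfrac14Mr^2.$$

**Proof.** The point $s'=-re$ lies in $T$ and satisfies all linearized constraints that are active at $s$. So $s+\eta(s'-s)$ is feasible for small $\eta>0$. Optimality gives $(e+Hs)^T(s'-s)\ge0$, that is,

$$\tau\ge r+r\,e^THs+s^THs=r+\left(s+\tfrac r2e\right)^TH\left(s+\tfrac r2e\right)-\tfrac14r^2e^THe .$$

The middle term on the right is nonnegative. ∎

**Lemma 2:** Suppose that $F_x(y)\ge F(y)$ for all $x,y$. Then every run satisfies $\tau_k\ge0$ and

$$F_{x_k}(x_k+\alpha d_k)\le t_k-\alpha\tau_k\quad(0\le\alpha\le1),\qquad F(x_{k+1})\le t_{k+1}\le t_k-\alpha_k\tau_k.\tag{6}$$

**Proof.** Assume that $F(x_k)\le t_k$, which holds for $k=0$. Lemma 1 with $r=0$ gives $\tau_k\ge0$. Both $0$ and $s_k$ are feasible for (3), so $\alpha s_k$ is feasible. This is the first inequality in (6).

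It follows that $F(x_{k+1})\le t_k-\alpha_k\tau_k$. Hence both choices in Step 3 satisfy the remaining inequalities, and the induction continues. ∎

The next lemma is a standard argument in the style of Ekeland's principle [12].

**Lemma 3:** Let $\rho>0$, and let $y$ minimize $F(\cdot)+\varepsilon\|\cdot-x\|$ over the closed ball of radius $\rho$ about $x$. Then $F(y)\le F(x)-\varepsilon\|y-x\|$. If $\|y-x\|<\rho$, then $\operatorname{dist}(0,\partial F(y))\le\varepsilon$.

**Proof.** The first claim follows by comparison with $x$. If $y$ is interior, then $F'(y;w)\ge-\varepsilon$ for every unit vector $w$. Let $g$ be the element of least norm in $\partial F(y)$. If $g\ne0$, then $F'(y;-g/\|g\|)=-\|g\|$, and so $\|g\|\le\varepsilon$. ∎

**Lemma 4:** Let $\sigma>0$ and $f_i(x)=\sigma^2L^{-1}\tilde f_i(Lx/\sigma)$. The map $(x,t)\mapsto(Lx/\sigma,\,Lt/\sigma^2)$ is a bijection between the runs for $(f_i)$ and the runs for $(\tilde f_i)$, and it preserves classical runs.

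Under this map, the constants $(L,D,\varepsilon)$ become $(1,\,LD/\sigma^2,\,\varepsilon/\sigma)$, and corner entries are multiplied by $\sigma^2/L$. If (4) holds and $\sigma\le1/2$, then the transformed trust regions satisfy

$$(d,-\tau)\in T_k,\quad0\le r\le2\|d\|_\infty\quad\Longrightarrow\quad-re\in T_k.\tag{7}$$

**Proof.** At corresponding points, $\nabla f_i=\sigma\nabla\tilde f_i$ and $\nabla^2f_i=L\nabla^2\tilde f_i$. This gives the new constants.

Put $P=\operatorname{diag}(\sigma L^{-1}I,\ \sigma^2L^{-1})$, substitute $s=P\tilde s$ in (3), and multiply the objective and the linearized constraints by $L/\sigma^2$. The result is (3) for $(\tilde f_i)$, with matrix $L\sigma^{-2}PHP$ and trust region $P^{-1}T$. The range of $r$ in (4) becomes $0\le\tilde r\le\|\tilde d\|_\infty/\sigma$. ∎

## 4. The Hard Problems

In this section $L=1$, and $R\ge4$ is a real parameter. We denote the variable by $z=(x,u)$, where $x$ is a scalar. The vector $u$ occurs only in Example 3.

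Each example contains the two affine functions

$$-x\qquad\text{and}\qquad x-2R.\tag{8}$$

Each starts at a point $z_0$ with $x_0=0$ and $F(z_0)=0$. Since $F\ge|x-R|-R$, assumption A2 holds with $D=R$.

Each example also satisfies the hypothesis of Lemma 2. Hence $t_k\le0$ along every run. All iterates and trial points therefore satisfy $F\le0$, and so have $0\le x\le2R$.

The first two examples add only redundant functions to (8). Redundant constraints were used in [13] to distort the central path in linear programming. Here their role is to distort the linearization.

**Example 1.** Add to (8) the concave quadratics

$$f_j(x)=-x-\tfrac12(x-j/8)^2,\qquad j=0,1,\dots,\lceil16R\rceil .$$

**Example 2.** Add to (8) the three functions

$$f_j(x)=-x-16\bigl(1-\cos(x/4+2\pi j/3)\bigr),\qquad j=0,1,2.$$

In both examples $|f_j''|\le1$ and $F(x)=|x-R|-R$. Since $F$ is the maximum of the affine functions (8), we have $F_x\ge F$. Also, $\operatorname{dist}(0,\partial F(y))=1$ for $y\ne R$. Thus, for $\delta<1$, every $\delta$-stationary point satisfies $x>R-1$.

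In Example 1, the linearization of $f_j$ at $x$ takes the value

$$-y+\tfrac12(y-x)^2-\tfrac12(y-j/8)^2\tag{9}$$

at $y$. Choosing $j/8$ nearest to $y$, we obtain

$$F_x(y)\ge-y+\tfrac12(y-x)^2-\tfrac1{512}\qquad(0\le y\le2R).\tag{10}$$

**Lemma 5:** Consider a run on Example 1 that satisfies (7) and has corner entries at most $1/2$. If $x_N\ge R-1$, then $N\ge\frac23(R-1)$.

**Proof.** We may assume that $N$ is the first such index. Put $E_k=t_k+x_k\ge0$, so that $E_0=0$. It suffices to show that, for $k<N$, the bound $E_k\le1$ implies $E_{k+1}\le1$ and $|d_k|<3/2$.

Drop the index $k$, and put $y=x+d$ and $E'=t-\tau+y=E+d-\tau$. By (10),

$$E'\ge\tfrac12d^2-\tfrac1{512}.\tag{11}$$

Suppose that $E'>1$. Then $d>\tau\ge0$. We first check that every function whose linearization is active at $s$ has slack at least $E+0.9$ at $(x,t)$.

- The function $-x$ is not active, because that would mean $E'=0$.
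- The function $x-2R$ has slack $E+2(R-x)>E+2$.
- If $f_j$ is active, (9) gives $E'=\frac12d^2-\frac12(y-j/8)^2$. Hence $d>\sqrt2$, and $|y-j/8|\le1/16$ by (11). Its slack is
$$E+\tfrac12(j/8-x)^2\ge E+\tfrac12\left(\sqrt2-\tfrac1{16}\right)^2>E+0.9 .$$

By (7), Lemma 1 applies with $r=\min\{2d,\ E+0.9\}\le1.9$. It gives $\tau\ge r-r^2/8$.

*Case 1: $r=2d$.* Then $\tau\ge r/2=d$, a contradiction.

*Case 2: $r=E+0.9$.* Then

$$d-E'=\tau-E\ge0.9-1.9^2/8>0.44 ,$$

so $d>1.44$. But (11) now gives $d-E'\le d-\frac12d^2+\frac1{512}<0.41$, a contradiction.

Hence $E'\le1$, and (11) gives $|d|<3/2$. Finally, (6) gives $E_{k+1}\le(1-\alpha_k)E+\alpha_kE'\le1$. ∎

**Lemma 6:** Consider a run on Example 2 that satisfies (7) and has corner entries at most $1/32$. If $x_N\ge R-1$, then $N\ge(R-1)/24$.

**Proof.** We keep the notation of Lemma 5, and show that $E\le32$ implies $E'\le32$.

Put $\theta_j=x/4+2\pi j/3$. The linearization of $f_j$ at $x$, evaluated at $y=x+d$, is

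$$-y-16+16\cos\theta_j-4d\sin\theta_j=-y-16+\sqrt{256+16d^2}\,\cos(\theta_j+\varphi),$$

where $\varphi$ does not depend on $j$. One of the three cosines is at least $1/2$. Hence

$$E'\ge2|d|-16.\tag{12}$$

Suppose that $E'>32$, so that $d>\tau\ge0$. Since $x<R$, every slack is at least $t-F(x)=E$. Lemma 1 with $r=\min\{2d,E\}\le32$ gives $\tau\ge r-r^2/128\ge3r/4$.

*Case 1: $r=2d$.* Then $\tau>d$, a contradiction.

*Case 2: $r=E$.* Then $E'\le d+E/4\le d+8$. By (12), $E'\le E'/2+16$, a contradiction.

So $E'\le32$. It follows that $|d|\le24$ by (12), and $E_{k+1}\le32$ by (6). ∎

The third example approximates the parabola with only logarithmically many affine functions. The folding construction is due to Ben-Tal and Nemirovski [14] for the disk; versions for the parabola appear in [15, 16].

**Example 3.** Let $q=\lceil\log_2R\rceil+2$ and $a_j=2^{1-j}R$ for $1\le j\le q$. Then $a_q\le1/2$ and $q\le R+1$. For $u=(u_1,\dots,u_q)$, put $v_0=x$ and $v_j=8R^2u_j$. Define

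$$Q(z)=\tfrac12a_q^2+\tfrac12\sum_{j=1}^q(2a_jv_{j-1}-a_j^2),\qquad
\omega(z)=\max_{1\le j\le q}\max\{0,\ |v_{j-1}-a_j|-v_j,\ v_j-a_j\}.$$

The function $Q$ is affine, and $\omega$ is the maximum of $3q+1$ affine functions $c_i$. Add to (8) the concave quadratics

$$f_i(z)=Q(z)+5R^2c_i(z)-\tfrac12x^2-x .$$

Their Hessians have norm one, and their maximum is $G=Q+5R^2\omega-\frac12x^2-x$. For $z'=(x',u')$,

$$F_z(z')=\max\{G(z')+\tfrac12(x'-x)^2,\ -x',\ x'-2R\}\ge F(z').\tag{13}$$

Expanding the squares gives the identity

$$2Q(z)-x^2=a_q^2-v_q^2+\sum_{j=1}^q\bigl(v_j^2-(v_{j-1}-a_j)^2\bigr).\tag{14}$$

For $0\le x\le2R$, let $z^*(x)$ be the point with $v_j=|v_{j-1}-a_j|$ for all $j\ge1$. By induction, $0\le v_j\le a_j$ at this point. So (14) gives

$$\omega(z^*(x))=0,\qquad G(z^*(x))\le-x+\tfrac18 .\tag{15}$$

We start at $z_0=z^*(0)$. There $v_j=a_j$ for all $j\ge1$, and so $F(z_0)=G(z_0)=0$.

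**Lemma 7:** Example 3 has the following properties.

(a) If $0\le x\le2R$, then $G(z)\ge-x+R^2\omega(z)$.

(b) If $F(z)\le0$ and $x\le R-2$, then $z$ is not $\frac14$-stationary.

**Proof.** (a) We must show that $Q-\frac12x^2\ge-4R^2\omega$. Note that $-\omega\le v_j\le a_j+\omega$ for $j\ge1$.

*Case 1: $\omega\le1$.* Put $w_j=|v_{j-1}-a_j|$. Then $w_j\le v_j+\omega\le R+2\le2R$, and

$$v_j^2-w_j^2\ge2w_j(v_j-w_j)\ge-4R\omega,\qquad a_q^2-v_q^2\ge-(2a_q+\omega)\omega\ge-2\omega .$$

By (14), $Q-\frac12x^2\ge-(2qR+1)\omega\ge-4R^2\omega$.

*Case 2: $\omega>1$.* We have $v_{j-1}\ge-\omega$ for all $j$, together with $\sum a_j\le2R$ and $\sum a_j^2\le\frac43R^2$. Hence

$$Q-\tfrac12x^2\ge-2R\omega-\tfrac23R^2-2R^2\ge-4R^2\omega .$$

(b) At any point with $\omega\le1$ we have $|v_j|\le2R$ for $j\ge1$, and so $\|u\|\le\sqrt q/(4R)\le1/4$. This applies to every point $z^*(\cdot)$. It also applies to $z$, because $F(z)\le0$ and part (a) give $R^2\omega\le x\le2R$.

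Let $\bar z=(\bar x,\bar u)$ satisfy $\|\bar z-z\|\le1/4$. Then $\|\bar u\|\le1/2$ and $0\le\bar x+1\le R$. Put $z'=z^*(\bar x+1)$, so that

$$\|z'-\bar z\|\le\sqrt{1+(3/4)^2}=5/4 .$$

For every $g\in\partial F(\bar z)$, (13) and (15) give

$$F(\bar z)+g^T(z'-\bar z)\le F_{\bar z}(z')\le-\bar x-\tfrac38\le F(\bar z)-\tfrac38 .$$

Hence $\|g\|\ge3/10>1/4$. ∎

The last lemma needs neither a bound on the matrices nor condition (4).

**Lemma 8:** Every run on Example 1 or Example 3 satisfies

$$\sqrt{2x_N+1}\le B_N:=N+1+\frac12\sum_{j=1}^N\frac1j\qquad(N\ge0).$$

**Proof.** By (6), $F_{z_k}(z_{k+1})\le0$. Put $\rho_k=\sqrt{2x_k+1}$. Using (10) for Example 1, and (13) with Lemma 7(a) for Example 3, we get

$$(x_{k+1}-x_k)^2\le2x_{k+1}+1=\rho_{k+1}^2.$$

Thus $\rho_{k+1}^2-\rho_k^2\le2\rho_{k+1}$, which implies $\rho_{k+1}\le1+\sqrt{1+\rho_k^2}$.

Now $\rho_0=B_0=1$. If $\rho_k\le B_k$, then $B_k\ge k+1$ gives

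$$\rho_{k+1}\le1+B_k+\frac1{2B_k}\le B_{k+1}.\qquad∎$$

## 5. Global Complexity

Recall that $\kappa=LD/\varepsilon^2\ge64$. Affine functions are counted among the concave quadratics.

**Theorem 1:** Let $\varepsilon<1/2$ and $0\le M<L/(2\varepsilon^2)$. Then

$$\tfrac23(\kappa-2)\le N_M\le4\kappa .$$

The lower bound holds on a problem with $n=1$, convex $F$, and at most $16\kappa+4$ concave quadratic functions.

If moreover $M<L/(32\varepsilon^2)$, there is a problem satisfying A1 and A2, with $n=1$, convex $F$ and five analytic functions, on which every $M$-run has length at least $(\kappa-2)/24$.

**Proof.** 1) *Lower bounds.* Choose $\sigma>\varepsilon$ so close to $\varepsilon$ that

$$\sigma\le\tfrac12,\qquad M\sigma^2/L\le\tfrac12,\qquad R:=LD/\sigma^2>\kappa-1 .$$

Scale Example 1 by Lemma 4. The resulting problem satisfies A1 and A2, and each of its $M$-runs corresponds to a run covered by Lemma 5. The transformed tolerance $\varepsilon/\sigma$ is less than one, so a stationary iterate has $x_N>R-1$. Hence $N\ge\frac23(\kappa-2)$.

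For the last claim, require $M\sigma^2/L\le1/32$ and use Example 2 with Lemma 6.

2) *Upper bound.* This part is the known prox-linear estimate [5, 6]; we include a proof to obtain the constant. Take $H_k=\operatorname{diag}(LI,0)$, no trust region and $\alpha_k=1$, and reset after every step. Then $x_{k+1}$ minimizes $F_{x_k}(\cdot)+\frac L2\|\cdot-x_k\|^2$.

Suppose that $x_k$ is not $\varepsilon$-stationary. Take $y$ from Lemma 3 with $x=x_k$ and $\rho=\varepsilon/(2L)$. Then $\|y-x_k\|=\rho$, and (5) gives

$$F(x_{k+1})\le F_{x_k}(y)+\tfrac L2\rho^2\le F(y)+L\rho^2\le F(x_k)-\frac{\varepsilon^2}{4L}.$$

By A2, the length of the run is at most $4\kappa$. ∎

**Theorem 2:** Let $2L/\varepsilon^2<M\le\infty$. Then

$$\sqrt{2\kappa}-\tfrac12\ln\kappa-\tfrac52\le N_M\le\left\lceil\sqrt{2\kappa}\,\right\rceil .$$

The lower bound holds for all runs on a problem with $n=1$, convex $F$ and concave quadratic functions. The upper bound can be achieved with full steps and positive definite matrices satisfying $\|H_k\|\le M$.

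**Proof.** 1) *Lower bound.* Scale Example 1 with $\sigma>\varepsilon$ such that $R=LD/\sigma^2>\kappa-1$. A run of finite length $N$ has $N\ge1$ and, in the variables of Section 4, $x_N>\kappa-2$. By Lemma 8,

$$\sqrt{2\kappa}-1\le\sqrt{2\kappa-3}\le N+\tfrac32+\tfrac12\ln N .$$

This proves the bound if $N\le\kappa$. If $N>\kappa$, the bound is immediate.

2) *Upper bound.* Apply Lemma 4 with $\sigma=\varepsilon$, so that $L=\varepsilon=1$ and $D=\kappa$. We use full steps, no trust region and no resets. As long as no stationary iterate has occurred, we maintain

$$t_k=F(x_0)-\frac k2,\qquad F(x_k)\le F(x_0)-\frac{k(k+1)}2 .\tag{16}$$

This holds for $k=0$, and it implies $t_k-F(x_k)\ge k^2/2$.

Suppose that (16) holds and $x_k$ is not $1$-stationary. Take $y$ from Lemma 3 with $x=x_k$ and $\rho=k+1$, and put $\ell=\|y-x_k\|$. If $\ell<1$, Lemma 3 would make $x_k$ stationary. So $1\le\ell\le k+1$, and (5) gives

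$$F_{x_k}(y)\le F(x_k)-\ell+\tfrac12\ell^2=F(x_k)+\tfrac12(\ell-1)^2-\tfrac12\le t_k-\tfrac12 .$$

Hence $s^*=(y-x_k,-\frac12)$ is feasible for (3). For $\mu>0$, define a positive definite matrix $H_k$ by

$$s^TH_ks=2\tau^2+\mu\|d-2\tau(y-x_k)\|^2 .$$

The objective of (3) is then

$$\left(\tau-\tfrac12\right)^2-\tfrac14+\tfrac\mu2\|d-2\tau(y-x_k)\|^2 ,$$

so $s^*$ is its unique minimizer. As $\mu\to0$, the matrix in the original variables tends to $\operatorname{diag}(0,\,2L/\varepsilon^2)$. Its norm is therefore at most $M$ for small $\mu$.

We obtain $x_{k+1}=y$ and $t_{k+1}=t_k-\frac12$. If $y$ is not stationary, Lemma 3 gives $\ell=k+1$, and (16) holds for $k+1$. By A2, (16) can hold only for $k<\sqrt{2\kappa}$. So the length is at most $\lceil\sqrt{2\kappa}\,\rceil$. ∎

**Theorem 3:** Let $n=\lceil\log_2\kappa\rceil-1$. There is a problem satisfying A1 and A2, with $n$ variables and $3n$ concave quadratic functions, on which

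(a) every run has length at least $\sqrt\kappa/10>2^{n/2}/10$;

(b) every classical run has length at least $\kappa/64>2^{n-6}$.

For $L=1$, $\varepsilon=1/4$ and $D=2^{n-3}$ with $n\ge5$, the coefficients and the starting point are dyadic rationals with $O(n)$ bits each.

**Proof.** Scale Example 3 with $\sigma=4\varepsilon$ and $R=\kappa/16\ge4$. It has $q+1=n$ variables and $3q+3=3n$ functions. In the stated special case, $\sigma=1$ and $R=2^{n-3}$, which gives the claim about the data.

We work in the variables of Section 4, where the tolerance is $1/4$. Let $N\ge1$ be the first index with $x_N>R-2$. By Lemma 7(b), the run has length at least $N$, and it has infinite length if there is no such index.

(a) Lemma 8 gives

$$\tfrac14\sqrt\kappa=\sqrt R\le\sqrt{2x_N+1}\le1+\tfrac32N\le\tfrac52N .$$

(b) For $k<N$, Lemma 7(a) gives $t_k=F(z_k)=G(z_k)$. By (6) and (13),

$$G(z_{k+1})+\tfrac12(x_{k+1}-x_k)^2\le G(z_k).$$

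Sum these inequalities, and use $G(z_0)=0$ and $G(z_N)\ge-x_N$. The Cauchy–Schwarz inequality then yields

$$x_N^2\le N\sum_{k=0}^{N-1}(x_{k+1}-x_k)^2\le2Nx_N .$$

Therefore $N\ge x_N/2\ge R/4=\kappa/64$. ∎

**Remark.** The slack $t_k-F(x_k)$ acts like kinetic energy, since on Example 1 a step of length $\ell$ must end with slack of about $L\ell^2/2$ or more. A small corner entry dissipates the slack (Lemma 1), while a large one lets it accumulate (Theorem 2). The extremal recursion in Lemma 8, written for $\rho_k/2$, is the one in Nesterov's accelerated method [17]. The matrices in Theorem 2 use nonlocal information about $F$. They show that the lower bound is sharp, but they do not give an efficient algorithm.

**Remark.** The hard problems depend on $\varepsilon$. Their iterates stay in a compact convex set, as assumed in [4], but its extent in $x$ is of order $D/\varepsilon$. The results do not cover indefinite matrices, second-order corrections, step lengths above one, a start with $t_0\ne F(x_0)$, or subproblems that omit some of the $f_i$. We have not determined the order of $N_M$ for $1/2\le M\varepsilon^2/L\le2$.

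## 6. References

[1] S. P. Han, "Variable Metric Methods for Minimizing a Class of Nondifferentiable Functions," *Mathematical Programming*, Vol. 20, 1981, pp. 1-13.

[2] R. Fletcher, S. Leyffer and P. L. Toint, "On the Global Convergence of a Filter-SQP Algorithm," *SIAM Journal on Optimization*, Vol. 13, 2002, pp. 44-59.

[3] S. Ulbrich, "On the Superlinear Local Convergence of a Filter-SQP Method," *Mathematical Programming*, Vol. 100, 2004, pp. 217-245.

[4] Q. Zhao and N. Guo, "A Nonmonotone Filter Method for Minimax Problems," *Applied Mathematics*, Vol. 2, 2011.

[5] C. Cartis, N. I. M. Gould and P. L. Toint, "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming," *SIAM Journal on Optimization*, Vol. 21, 2011, pp. 1721-1739.

[6] D. Drusvyatskiy and C. Paquette, "Efficiency of Minimizing Compositions of Convex Functions and Smooth Maps," *Mathematical Programming*, Vol. 178, 2019, pp. 503-558.

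[7] C. Cartis, N. I. M. Gould and P. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," *SIAM Journal on Optimization*, Vol. 20, 2010, pp. 2833-2852.

[8] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, "On the Rate of Convergence of the Difference-of-Convex Algorithm (DCA)," arXiv:2109.13566.

[9] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming*, Vol. 184, 2020, pp. 71-120.

[10] H. Hamaguchi, N. Marumo and A. Takeda, "The $\Omega(\varepsilon^{-2})$ Complexity Barrier for Nonconvex Constrained Optimization despite Higher-Order Smoothness," arXiv:2612.32206, 2026.

[11] F. Jarre, "On Nesterov's Smooth Chebyshev–Rosenbrock Function," *Optimization Methods and Software*, Vol. 28, 2013, pp. 478-484.

[12] I. Ekeland, "On the Variational Principle," *Journal of Mathematical Analysis and Applications*, Vol. 47, 1974, pp. 324-353.

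[13] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky, "The Central Path Visits All the Vertices of the Klee–Minty Cube," *Optimization Methods and Software*, Vol. 21, 2006, pp. 851-865.

[14] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research*, Vol. 26, 2001, pp. 193-205.

[15] D. Yarotsky, "Error Bounds for Approximations with Deep ReLU Networks," *Neural Networks*, Vol. 94, 2017, pp. 103-114.

[16] B. Beach, R. Hildebrand and J. Huchette, "Compact Mixed-Integer Programming Formulations in Quadratic Optimization," *Journal of Global Optimization*, Vol. 84, 2022, pp. 869-912.

[17] Y. Nesterov, "A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$," *Soviet Mathematics Doklady*, Vol. 27, 1983, pp. 372-376.
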